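\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round,authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{From Flat Rule Lists to Invented Predicates: Trading Concepts for
Clauses when Distilling Piecewise Smooth Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural policy can be distilled into Prolog clauses that compare features with
thresholds, but an oblique decision boundary subjects a flat clause list to a
curse of dimensionality. We ask how many predicates a program must invent to
escape it. We count invented Boolean predicates in non-recursive first-match
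programs, fix the teacher and the dimension, and let the disagreement $\epsilon$
tend to zero under a budget of $\epsilon^{-\lambda}$ clauses. Write
$n=\lceil\log_2(1/\epsilon)\rceil$. For every piecewise smooth teacher with
bounded visitation density, in any dimension, $O(n)$ predicates suffice when
$\lambda>1$, and $O(n^{1/(j+1)})$ suffice when $\lambda>2^j$. Conversely,
suppose that the boundary has a visited smooth point whose normal involves
$k\ge3$ features. Then $\Omega(n)$ predicates are necessary when $\lambda<2$, so
the first bound is tight. A positive power of $n$ is necessary when $\lambda<3$
and $k\ge5$, and $\Omega(\log n)$ predicates are necessary whenever
$\lambda<\lceil k/2\rceil$. For a half-space in $k$ variables under uniform
visitation, none is needed once $\lambda>\lceil k/2\rceil$. At every non-integer
$\lambda$ between $1$ and that threshold, the optimal number for the half-space
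equals, up to constants, a communication complexity of addition that depends on
$\lambda$ only through $\lfloor\lambda\rfloor$. Its order of growth for
$\lambda>2$ remains open: we show that reaching $o(\sqrt n)$ with $\lambda<3$
and $k\ge5$ would produce corner-free sets denser than those of Behrend's
construction.
\end{abstract}

\section{Introduction}

Policy distillation replaces a trained network by a program that can be
inspected and run. \citet{garrido2026} takes Prolog as the target language and,
in continuous control, builds the program from tests that compare one feature
with a threshold. That study identifies two obstacles. One is a curse of
dimensionality: an oblique boundary crosses on the order of $B^{d-1}$ cells of a
$d$-dimensional grid of resolution $B$. The other is that the vocabulary is
fixed in advance, and predicate invention is suggested as the way to enlarge it.
The obstacles are related, because a program that names an intermediate result
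can reuse it. With an unlimited supply of new predicates a program can imitate
the arithmetic of the network gate by gate, but it is then no easier to read
than the network. Every invented predicate is one more concept for the reader to
learn, so the question is how few will do.

We make three contributions, summarized in Table~\ref{tab:results}. The first is
constructive. For any piecewise smooth teacher with bounded visitation density,
a single layer of $O(\log(1/\epsilon))$ invented predicates brings the program
down to $\epsilon^{-\lambda}$ clauses, for any $\lambda>1$ and in any fixed
dimension. With a larger exponent, still independent of the dimension, far fewer
predicates suffice. For $\lambda>2$ the number is
$O(\sqrt{\log(1/\epsilon)})$, too few to record even one feature to precision
$\epsilon$.

The second contribution is a set of lower bounds. They hold for each individual
teacher with a visited smooth boundary point that is oblique in enough features,
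and they allow any number of layers and clause bodies of any length. They show
that the logarithmic count is optimal for $1<\lambda<2$. They also show that no
bounded amount of invention removes the curse.

The third contribution explains the shape of the trade-off. For half-spaces we
identify the optimal number of predicates, up to constant factors, with the
number of questions needed to find the sign of a sum when each side of a
question may inspect only $\lfloor\lambda\rfloor$ summands. The trade-off is
therefore a staircase: between consecutive integers, raising $\lambda$ saves at
most a constant factor.

\begin{table}[t]
\centering
\caption{Invented predicates for disagreement $\epsilon$ with
$\epsilon^{-\lambda}$ clauses, where $n=\lceil\log_2(1/\epsilon)\rceil$ and
$c>0$ is absolute. Upper bounds use Assumption~\ref{asm:smooth}. Lower bounds
use Assumption~\ref{asm:oblique} with $k$ features.}
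\label{tab:results}
\begin{tabular}{lll}
\toprule
clause exponent & sufficient & necessary\\
\midrule
$\lambda<1$ & & no program exists, for $k\ge2$\\
$1<\lambda<2$ & $O(n)$ & $\Omega(n)$, for $k\ge3$\\
$2<\lambda<3$ & $O(\sqrt n)$ & $\Omega(n^{c})$, for $k\ge5$\\
$2^j<\lambda<\lceil k/2\rceil$ & $O(n^{1/(j+1)})$ & $\Omega(\log n)$\\
$\lambda>\lceil k/2\rceil$, $k$-variable half-space & $0$ & \\
\bottomrule
\end{tabular}
\end{table}

After reviewing earlier work we fix the model, give the constructions, and prove
the bounds. We end with what the results leave open.

\section{Related work}

Three lines of work meet here. The first extracts trees \citep{bastani2018} or
rule sets \citep{coppens2021} from policies and studies the limits of such
students \citep{tan2022,bressan2024}. The closest result is the resolution
theory of \citet{garrido2026} for decision lists \citep{rivest1987}. It counts
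the grid cells that a hyperplane crosses and reads the count as a lower bound of
$\Omega(B^{d-1})$ rules. Cells and clauses differ, and
Theorem~\ref{thm:rates} shows that the clause exponent for a hyperplane
involving all $d\ge3$ features is $\lceil d/2\rceil$. The curse is real,
although its exponent is smaller than stated when $d\ge4$.

The second line is predicate invention \citep{muggleton1988}, whose role as a
change of hypothesis language is analysed by \citet{stahl1995} and which
\citet{sha2024} apply to agents. Concept bottleneck models \citep{koh2020}
likewise route a decision through a few named quantities. We know of no earlier
bounds relating the number of such predicates to the approximation rate of a
threshold program.

The third line supplies our tools. \citet{chandra1983} connected multiparty
protocols for testing a sum with Ramsey theory and with the construction of
\citet{behrend1946}, which \citet{rankin1961} iterated. Explicit protocols based
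on digits and carries appear in \citet{linial2021} and
\citet{hambardzumyan2024}, and \citet{alon2020} and \citet{gowers2021} give
related constructions with narrower views of the input. Our zero test adapts
these ideas. Reducing a comparison to equality tests by binary search follows
\citet{nisan1993} and \citet{viola2015}, and comparison queries come from
\citet{krajicek1998}. Our decomposition of a smooth function is a sparse grid
\citep{smolyak1963} with boundedly many levels. The lower bounds invoke the
corners theorem of \citet{jaber2025} and a singular integral estimate of
\citet{durcik2019}; the two-party analogue of the latter argument is the
discrepancy bound for comparison \citep{srinivasan2023}. What we add is the
translation, in both directions, between these problems and the distillation of
a continuous policy, and the bounds that follow from it.

\section{Problem setting}

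Observations lie in $X=[0,1)^d$ and actions in a finite set. The teacher $\pi_T$
is a deterministic policy, and $\mu$ is a probability measure on $X$, in the
application the teacher's discounted occupancy. The \emph{disagreement} of a
student $\pi_S$ is $\mu\{\pi_S\ne\pi_T\}$. The teacher, $\mu$, $d$ and all
exponents are fixed, and implied constants may depend on them. We take
$\epsilon$ sufficiently small, and wherever $\epsilon$ occurs we put
$n=\lceil\log_2(1/\epsilon)\rceil$. A \emph{box} is a product of half-open
intervals.

\begin{definition}[Threshold program]
A \emph{threshold literal} is a test $x_i\ge t$ or $x_i<t$ with $t$ real. A
\emph{list} is a finite sequence of clauses, each with a conjunction of literals
as its body and a constant as its head, the last having an empty body. Its value
is the head of the first clause whose body holds. A \emph{program with $m$
invented predicates} consists of lists $L_1,\dots,L_{m+1}$. For $i\le m$ the
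list $L_i$ defines a Boolean predicate $p_i$ on $X$, and $L_{m+1}$ selects the
action. Bodies in $L_i$ may use threshold literals and the predicates
$p_1,\dots,p_{i-1}$, possibly negated. The program has \emph{one layer} if
$L_1,\dots,L_m$ use threshold literals only.
\end{definition}

These are non-recursive Prolog programs with negation and first-match cuts, and
$m=0$ gives a flat list. A predicate with arguments besides the state is counted
once for each ground instance.

\begin{definition}[Invention complexity]
For $\lambda>0$, let $m_\lambda(\epsilon)$ be the least number of invented
predicates in a program with disagreement at most $\epsilon$ and at most
$\epsilon^{-\lambda}$ clauses in total. It is infinite if there is no such
program.
\end{definition}

The upper bounds use the first of the following assumptions, and the lower
bounds use the second.

\begin{assumption}[Piecewise smooth teacher]
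\label{asm:smooth}
The measure $\mu$ has a bounded density. There are
$F_1,\dots,F_r\in C^d([0,1]^d)$ whose signs determine $\pi_T$ almost everywhere,
and each set $\{|F_i|\le t\}$ has volume $O(t)$.
\end{assumption}

The greedy policy of every ReLU network has this form, since it is constant on
the open cells of a finite hyperplane arrangement. For a network with smooth
activations, take the differences of its logits. The volume condition holds when
zero is a regular value of each difference, which by Sard's theorem is the case
for almost every choice of output biases.

\begin{assumption}[Boundary oblique in $k$ features]
\label{asm:oblique}
Some interior point $x^\circ$ has a neighbourhood on which $\mu$ has a density
bounded away from zero, and on which $\pi_T$ takes one action where $F>0$ and
another where $F<0$. Here $F$ is $C^2$, $F(x^\circ)=0$, and at least $k$ partial
derivatives of $F$ are nonzero at $x^\circ$.
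\end{assumption}

By a \emph{$k$-variable half-space} we mean a teacher $\mathbf1[v\cdot x\ge
v_0]$ with exactly $k$ nonzero weights and a boundary that meets the open cube,
together with the uniform measure. It satisfies both assumptions. We will
compare $m_\lambda$ with the following finite quantity.

\begin{definition}[Local complexity of addition]
A \emph{query of order $w$} to integers $z_1,\dots,z_T$ asks whether
$g(z_I)<h(z_J)$, where $I$ and $J$ are sets of at most $w$ indices and $g,h$ are
arbitrary real functions. Let $D_{w,T}(n)$ be the least depth of a decision tree
of such queries that decides whether $z_1+\dots+z_T\ge0$ for all inputs with
$|z_i|\le2^n$.
\end{definition}

Any Boolean function of $w$ inputs is a query of order $w$. The depth is
nondecreasing in $n$ and nonincreasing in $w$, and it equals $1$ when $T\le2w$.

\section{Tabulation, invention, and compilation}

The tabulation stage replaces each smooth function by a sum of boundedly many
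lookup tables. A table may involve all the features, but it resolves them so
unevenly that it has little more than $1/\epsilon$ entries.

\begin{lemma}[Tabulation]
\label{lem:tables}
Let Assumption~\ref{asm:smooth} hold and let $\delta>0$. There is
$T=T(d,\delta)\ge3$ such that each $F\in\{F_1,\dots,F_r\}$ admits integer-valued
functions $z_1,\dots,z_T$ on $X$ with the following properties. Each has
magnitude $O(1/\epsilon)$ and is constant on the parts of a partition into
$O(\epsilon^{-1-\delta})$ boxes. Outside a set of $\mu$-measure at most
$\epsilon/r$, the sum $S=\sum_i z_i$ has the sign of $F$ and satisfies $|S|>T$.
For a $k$-variable half-space the conclusion holds with $r=1$, $T=k$ and
$\delta=0$.
\end{lemma}

\begin{proof}
Fix an integer $R\ge\max(2,d/\delta)$. Let $q\ge2$ be an integer and put
$\eta=q^{-R}$. On functions of one variable, let $P_l$ round the argument down
to a multiple of $q^{-l}$. Define $\Delta_0=P_0$, $\Delta_l=P_l-P_{l-1}$ for
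$1\le l\le R$, and $\Delta_{R+1}=\mathrm{Id}-P_R$. These operators sum to the
identity, so
\[
F=\sum_{l\in\{0,\dots,R+1\}^d}(\Delta_{l_1}\otimes\dots\otimes\Delta_{l_d})F .
\]
The term indexed by $l$ is a mixed difference in the coordinates with $l_i\ge1$.
It is the integral of the corresponding mixed derivative over a box with sides
at most $q^{-(l_i-1)}$, so its magnitude is $O(q^{-\nu(l)})$, where
$\nu(l)=\sum_i\max(l_i-1,0)$. The constant does not depend on $q$.

Discarding the terms with $\nu(l)\ge R$ costs $O(\eta)$. Let $T$ be the number
of remaining terms. Each has all $l_i\le R$ and is constant on a grid of
$q^{l_1+\dots+l_d}\le q^{R+d}\le\eta^{-1-\delta}$ boxes. Divide each by $\eta$
and round down to obtain the $z_i$. Then $|F-\eta S|=O(\eta)$, so the claim
about $S$ holds except where $|F|=O(\eta)$, a set of measure $O(\eta)$. Choose
the least $q$ that makes this bound at most $\epsilon/r$, so that
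$\eta=\Theta(\epsilon)$.

For a half-space take $z_i=\lfloor v_i\lfloor x_i/\eta\rfloor\rfloor$ for each
nonzero weight, and subtract $\lfloor v_0/\eta\rfloor$ from one of them. Again
$|F-\eta S|=O(\eta)$.
\end{proof}

The invention stage must find the sign of $S$. For integers with
$|z_i|\le2^{n'}$ write $S_l=\sum_i\lfloor z_i/2^l\rfloor$. For $l<l'$ we have
\begin{equation}
\label{eq:levels}
S_l\le\frac S{2^l}<S_l+T,
\qquad
S_l=2^{l'-l}S_{l'}+\sum_{i=1}^T\bigl(\lfloor z_i/2^l\rfloor\bmod2^{l'-l}\bigr).
\end{equation}
Call level $l$ \emph{open} if $|S_l|\le T$ and \emph{closed} otherwise. At a
closed level, $S_l$ has the sign of $S$. Level $n'$ is open, and $2T$ queries to
single inputs determine $S_{n'}$. Let $b$ be the least integer with $2^b\ge6T$.
By \eqref{eq:levels} we have the following \emph{window property}. If level $l'$
is open and $S_{l'}$ is known, then for any integer $v$ with $|v|\le T+1$ the
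number $S_l-v$ is a sum of $T$ integers of magnitude at most $2^{l'-l+b}$, the
$i$th being a known function of $z_i$.

\begin{proposition}[One layer removes the dimension from the exponent]
\label{prop:onelayer}
Under Assumption~\ref{asm:smooth}, for every $\lambda>1$ there is a one-layer
program with $O(n)$ invented predicates, at most $\epsilon^{-\lambda}$ clauses,
and disagreement at most $\epsilon$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:tables} with $\delta<\lambda-1$, and take $n'=n+O(1)$.
Invent a predicate for each digit $\lfloor z_i/2^l\rfloor\bmod2$ with
$0\le l<n'+b$. It is defined by one clause per box.

If level $l+1$ is open, then $-2T\le S_l\le3T$. Hence $S_l$ is determined by its
residue modulo $2^b$, and so by digits $l,\dots,l+b-1$ of the $z_i$. Go through
$l=n'-1,\dots,0$ in order. For each assignment to these $Tb$ digits that gives
the residue of some $v\in[-2T,3T]$ with $|v|>T$, write a clause returning the
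sign of $v$. Close the list with a default. No clause fires above the highest
closed level, and the one that fires there is correct. This list of $O(n)$
clauses thus returns the sign of $S$ whenever $|S|>T$.

To combine the $r$ lists, write one clause for each $r$-tuple of their clauses,
in lexicographic order. Its body is the conjunction of the bodies, and its head
is the teacher's action for the $r$ signs. The first tuple that fires consists
of the first firing clause of each list. The program has
$O(n\epsilon^{-1-\delta}+n^r)$ clauses and errs only on the $r$ exceptional
sets.
\end{proof}

To use fewer predicates we let the definition of each depend on the values of
the earlier ones. The compilation stage does this for any decision tree.

\begin{lemma}[Compilation]
\label{lem:compile}
Consider integer-valued functions on $X$, each constant on the parts of a
partition into at most $G$ boxes. A depth-$m$ tree of order-$w$ queries to these
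functions, with actions at its leaves, is computed by a program with $m$
invented predicates and $O(2^mG^w)$ clauses. If $m=1$, no invented predicate is
needed.
\end{lemma}

\begin{proof}
In a query $g(z_I)<h(z_J)$, each side is constant on the parts of a partition
into at most $G^w$ boxes. Give each box of the first partition a clause with
head true, and each box of the second a clause with head false. Sort these
clauses by increasing value of $g$ or $h$ on the box, with false clauses first
in a tie. Exactly one box from each partition contains $x$, and the true clause
comes first exactly when $g<h$. This list answers the query, and if $m=1$ we
replace its heads by actions.

In general, pad the tree to uniform depth and let $p_t$ be the answer to the
$t$th query. Its list concatenates the lists for the $2^{t-1}$ possible
histories, each guarded by the corresponding literals on $p_1,\dots,p_{t-1}$.
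The action list has one clause per leaf.
\end{proof}

\section{Theory}

We first bound the local complexity of addition from above and below. We then
show that every short and accurate program contains a decision tree for
addition, and combine the two directions.

\begin{lemma}[Rescaling]
\label{lem:scale}
For fixed positive integers $w,T,K$, we have $D_{w,T}(Kn)=O(D_{w,T}(n))$.
\end{lemma}

\begin{proof}
Assume $n\ge2b$. Find $S_{Kn}$ and descend $n-b$ levels at a time, the last step
possibly shorter. At each new level $l$, decide whether $S_l\ge v$ for each
$v=-T,\dots,T+1$. By the window property, each decision costs at most
$D_{w,T}(n)$. Either the level is closed and we learn the sign of $S$, or we
learn $S_l$ and continue. Level $0$ is reached within $2K$ steps.
\end{proof}

\begin{proposition}[Adding with few queries]
\label{prop:upper}
For fixed $T$, $j\ge0$ and $w\ge2^j$, we have $D_{w,T}(n)=O(n^{1/(j+1)})$.
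\end{proposition}

\begin{proof}
We first show that $O(n^{1/(j+1)})$ Boolean queries, each on at most $2^j$
inputs, decide whether $S=0$. The proof is by induction on $j$, for all $T$ at
once. For $j=0$, read the inputs.

For $j\ge1$, put $M=\lceil n^{1/(j+1)}\rceil$ and
$Q=4T\cdot2^{\lceil n/M\rceil}$. Write $z_i=\sum_{l<M}z_{i,l}Q^l$ with signed
digits $|z_{i,l}|<Q$, and let $\sigma_l=\sum_i z_{i,l}$. If $S=0$, there are
integer carries with
\[
c_0=c_M=0,\qquad \sigma_l+c_l=Qc_{l+1}\quad(0\le l<M).
\]
By induction on $l$ they satisfy $|c_l|\le T$, and therefore
$|c_{l+1}-\sigma_l/Q|\le1/8$. Use $O(M)$ queries to single inputs to learn all
the numbers $\lfloor4Tz_{i,l}/Q\rfloor$. They give an estimate of each
$\sigma_l/Q$ with error less than $1/4$. For $l<M-1$ let $\hat c_{l+1}$ be an
integer nearest to that estimate, and put $\hat c_0=\hat c_M=0$. These integers
are always $O(1)$, and they are the true carries when $S=0$. It follows that
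$S=0$ if and only if
\[
E:=\sum_{l<M}(\sigma_l+\hat c_l-Q\hat c_{l+1})^2=0 .
\]
For the converse direction, multiply the $l$th bracket by $Q^l$ and sum.

Let $u_i$ be the digit vector of $z_i$, with the known numbers
$\hat c_l-Q\hat c_{l+1}$ added to the entries of $u_1$. Then
$E=\sum_{i,i'}\langle u_i,u_{i'}\rangle$. This is a sum of $T^2$ integers, each
depending on at most two inputs and having $O(n/M+\log M)=O(n^{j/(j+1)})$ bits.
By the induction hypothesis we can test $E=0$ with $O(n^{1/(j+1)})$ queries,
each on at most $2^{j-1}$ of these integers and hence on at most $2^j$ inputs.

To find the sign, first test $S=v$ for all $|v|\le T$. If no test succeeds,
level $0$ is closed. Find $S_n$, and maintain a closed lower level together with
an open upper level whose value is known. At their midpoint $l$, test $S_l=v$
for all $|v|\le T$ and replace the appropriate endpoint. By the window property,
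round $t$ costs $O((n2^{-t}+1)^{1/(j+1)})$, and over the $O(\log n)$ rounds
these costs sum to $O(n^{1/(j+1)})$. When the two levels are adjacent, one digit
of each input gives the value at the closed level, and with it the sign.
\end{proof}

The lower bounds require us to remove comparisons, which can join $2w$ inputs in
one query. The next lemma iterates the standard median split. A \emph{rectangle}
in $U\times V$ is a product of a subset of $U$ and a subset of $V$.

\begin{lemma}[Settling comparisons]
\label{lem:rect}
Let $U,V$ be finite sets with uniform measure, and consider $t$ comparisons
$g_i(u)<h_i(v)$. For every integer $s\ge0$ there is a partition of $U\times V$
into at most $2^{12(t+s)}$ rectangles such that all the comparisons are constant
on each rectangle, except on rectangles of total measure at most $2^{-s}$.
\end{lemma}

\begin{proof}
Suppose that $g<h$ is not constant on the current rectangle, and let $\theta$ be
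a median of $g$ on its first side. If $h>\theta$ on at least half of the second
side, consider $\{g\le\theta\}\times\{h>\theta\}$. Otherwise consider
$\{g\ge\theta\}\times\{h\le\theta\}$. The chosen subrectangle has at least a
quarter of the measure and settles the comparison. Split both sides accordingly,
into at most four rectangles, and repeat to depth $q=6(t+s)$.

Follow a uniformly random point. Let $Z$ count the steps that settle a
comparison or that occur after all are settled. Each step is counted with
conditional probability at least $1/4$, so
$\mathbb E\,2^{-Z}\le(7/8)^q\le2^{-(t+s)}$. A comparison can remain unsettled
only if $Z<t$, which by Markov's inequality has probability at most $2^{-s}$.
\end{proof}

We use two published results. A \emph{corner} in $\mathbb Z^w$ is a set
$\{y,y+s\mathbf e_1,\dots,y+s\mathbf e_w\}$ with $s\ne0$. Let $\rho_w(L)$ be the
largest density of a corner-free subset of $\{1,\dots,L\}^w$. Clearly
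$\rho_1(L)=1/L$. The corners theorem of \citet{jaber2025} gives an absolute
constant $c>0$ with
\begin{equation}
\label{eq:corners}
\rho_2(L)\le\exp\bigl(-(\log L)^c\bigr)\qquad\text{for all large }L.
\end{equation}
The second result is a special case of the bound of \citet{durcik2019} for the
truncated simplex Hilbert transform. For $k\ge3$ there are $C,\theta>0$,
depending only on $k$, with the following property. Let
$f_1,\dots,f_k\colon[-1,1]^k\to[0,1]$ be measurable, with $f_i$ independent of
$u_i$, and write $\sigma(u)=\sum_i u_i$. Then for $0<\tau\le1/2$,
\begin{equation}
\label{eq:hilbert}
\left|\int_{u\in[-1,1]^k,\ \tau\le|\sigma(u)|\le1}
\frac{f_1(u)\cdots f_k(u)}{\sigma(u)}\,du\right|
\le C\bigl(\log(1/\tau)\bigr)^{1-\theta}.
\end{equation}

\begin{proposition}[Lower bounds for addition]
\label{prop:lower}
For fixed $w\ge1$ and $k\ge2w+1$,
\[
D_{w,k}(n)=\Omega\Bigl(\log\frac1{\rho_w(2^{n+1}+1)}\Bigr)
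\qquad\text{and}\qquad
D_{w,k}(n)=\Omega(\log n).
\]
\end{proposition}

\begin{proof}
Take a correct tree of depth $t\ge1$, and put $L=2^n$. Let $H$ be the set of
inputs with sum zero, with its uniform measure. We have $|H|=\Theta(L^{k-1})$,
and any $k-1$ coordinates determine at most one point of $H$. Consequently, a
set that depends on at most $k-1$ coordinates has measure in $H$ at most a
constant times its uniform measure among all inputs. All of $H$ is accepted, so
the inputs reaching some accepting leaf form a set $A$ of measure at least
$2^{-t}$ in $H$.

We next shrink $A$ to an intersection of sets that each depend on at most $w$
coordinates. Group the queries on the path to the leaf by their pair $(I,J)$.
There are $O(1)$ groups. For each group and each value of $z_{I\cap J}$, apply
Lemma~\ref{lem:rect} to the variables $z_{I\setminus J}$ and
$z_{J\setminus I}$, and number the rectangles. The exceptional set of a group
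depends on at most $2w\le k-1$ coordinates. With $s=t+O(1)$, all the exceptional
sets together therefore have measure at most $2^{-t-1}$ in $H$.

For a group and a number, take the union over $z_{I\cap J}$ of the rectangles
with that number on which all the answers agree with the path. This union is the
intersection of a set depending on $z_I$ and a set depending on $z_J$. Every
non-exceptional point of $A$ lies in one such union for each group. There are
$2^{O(t)}$ ways to choose a number for each group. Some choice thus gives a set
$A'\subseteq A$ of measure $2^{-O(t)}$ in $H$ that is an intersection of sets
depending on at most $w$ coordinates.

Fix the last $k-w-1$ coordinates to their most frequent values in $A'\cap H$,
and project that slice onto the first $w$ coordinates. The projection is
injective, and its image $Y\subseteq\{-L,\dots,L\}^w$ has density $2^{-O(t)}$.
Suppose that $Y$ contains a corner with base $y$ and step $a>0$. Take the point
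of the slice above $y$, lower its coordinate $w+1$ by $a$, and call the result
$z$. Then $z$ differs from the point above $y$ only in coordinate $w+1$, and
from the point above $y+a\mathbf e_i$ only in coordinate $i$. In particular $z$
is a valid input. Each set defining $A'$ ignores one of these $w+1$ coordinates,
so $z\in A'$. But $z$ has sum $-a$ and must be rejected, a contradiction.

By averaging over $y_0$, some set $Y\cap(y_0-Y)$ has density at least $2^{-w}$
times the square of the density of $Y$. This set is invariant under
$y\mapsto y_0-y$, which reverses the step of a corner, so it has no corner of
either sign. Hence $2^{-O(t)}\le\rho_w(2L+1)$, which is the first bound.

For the second bound, run the tree on $z_i=\lfloor Lu_i\rfloor$ for
$u\in[-1,1]^k$, and put $\tau=k/L$. Where $|\sigma(u)|\ge\tau$, the tree accepts
exactly when $\sigma(u)>0$. The density of $\sigma$ is bounded below on $[0,1]$,
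so the integral of $1/\sigma$ over the accepted points with
$\tau\le|\sigma|\le1$ is $\Omega(n)$. Every query ignores some coordinate, so
the indicator of a leaf is a product $f_1\cdots f_k$ as in \eqref{eq:hilbert}.
Summing over the accepting leaves gives $n=O(2^tn^{1-\theta})$, and so
$t=\Omega(\log n)$.
\end{proof}

We now pass from programs to decision trees. A clause may test every feature.
If there are few clauses, however, then on a small random grid at the boundary
only a few tests in each clause can vary.

\begin{lemma}[Magnification]
\label{lem:zoom}
Let Assumption~\ref{asm:oblique} hold, let $0\le w\le k-2$ be an integer, and
let $\lambda<w+1$. There is $\beta>0$ such that the following holds for every
program with at most $\epsilon^{-\lambda}$ clauses and disagreement at most
$\epsilon$. There are points $x(z)\in X$, indexed by $z\in\mathbb Z^k$ with
$|z_i|\le2^{\lfloor\beta n\rfloor}$, on which the program takes one action when
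$\sum_i z_i\ge0$ and another otherwise. On these points, the conjunction of the
threshold literals in each clause depends on at most $w$ coordinates of $z$.
\end{lemma}

\begin{proof}
Number the features so that the first $k$ partial derivatives are nonzero at
$x^\circ$. Take a small box $V$ around $x^\circ$, with closure inside the given
neighbourhood, on which they stay bounded away from zero. Draw $y$ from the
normalized surface measure on $\{F=0\}\cap V$. For each $i\le k$ this surface is
a graph of bounded slope over the other coordinates, so $y$ with its $i$th
coordinate deleted has a bounded density.

Choose $\alpha$ with $\lambda/(w+1)<\alpha<1$, and put $\tau=\epsilon^\alpha$
and $L=2^{\lfloor\beta n\rfloor}$. If $\beta>0$ is small enough, then
\begin{equation}
\label{eq:small}
L^2\tau\to0,\qquad \epsilon^{-\lambda}(L\tau)^{w+1}\to0,\qquad
L^{2k}\epsilon/\tau\to0 .
\end{equation}
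Draw $\xi_1,\dots,\xi_k$ independently and uniformly from $[1/(3k),2/(3k)]$, and
set
\[
x(z)=y+\tau\sum_{i=1}^k\frac{z_i+\xi_i}{\partial_iF(y)}\,\mathbf e_i .
\]
Taylor's theorem gives $F(x(z))=\tau\bigl(\sum_i z_i+\sum_i\xi_i+O(L^2\tau)\bigr)$.
Since $\sum_i\xi_i\in[1/3,2/3]$, this is positive if $\sum_i z_i\ge0$ and
negative otherwise.

The threshold literals of a clause confine each feature to an interval. For
$i>k$ that condition is constant on the grid. For $i\le k$ it is constant unless
$y_i$ lies within $O(L\tau)$ of an endpoint. Any $w+1\le k-1$ of the first $k$
coordinates of $y$ have a bounded joint density. Thus a given clause has $w+1$
varying coordinates with probability $O((L\tau)^{w+1})$. By \eqref{eq:small},
with probability tending to one no clause does.

It remains to avoid the program's errors, which occupy volume $O(\epsilon)$ in
the neighbourhood. Let $v$ be independent of $y$ and uniform on
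$[-CL\tau,CL\tau]^k\times\{0\}^{d-k}$, for a large constant $C$. Given $y$, the
point $x(z)$ is uniform on a $k$-dimensional box with sides of order $\tau$, so
its law is at most $O(L^k)$ times that of $y+v$. The last $d-1$ coordinates of
$y+v$ have a bounded density, and the independent term $v_1$ gives the first
coordinate a conditional density $O(1/\tau)$. Hence $x(z)$ is an error with
probability $O(L^k\epsilon/\tau)$. A union bound over the $O(L^k)$ points and
\eqref{eq:small} show that, with probability tending to one, none is an error.
Fix an outcome with both properties.
\end{proof}

\begin{theorem}[The staircase]
\label{thm:staircase}
Let $w\ge1$ be an integer.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{asm:smooth}, for every $\lambda>w$ there is $T$
such that $m_\lambda(\epsilon)=O(D_{w,T}(n))$.
\item[(ii)] Under Assumption~\ref{asm:oblique} with $k\ge2w+1$, for every
$\lambda<w+1$ we have $m_\lambda(\epsilon)=\Omega(D_{w,k}(n))$.
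\item[(iii)] For a $k$-variable half-space with $k\ge2w+1$ and every
$\lambda\in(w,w+1)$,
\[
m_\lambda(\epsilon)=\Theta(D_{w,k}(n)).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For $w=1$, part (i) follows from Proposition~\ref{prop:onelayer}, because
Proposition~\ref{prop:lower} gives $D_{1,T}(n)=\Omega(n)$ for every $T\ge3$. For
$w\ge2$, apply Lemma~\ref{lem:tables} with $w(1+\delta)<\lambda$. Run optimal
trees for the $r$ sums in succession and output the teacher's action for the
resulting signs. By Lemma~\ref{lem:scale} the total depth is
$m=O(D_{w,T}(n))$, and by Proposition~\ref{prop:upper} this is $O(\sqrt n)$.
Thus $2^m=\epsilon^{-o(1)}$, and Lemma~\ref{lem:compile} gives a program with
at most $\epsilon^{-w(1+\delta)-o(1)}\le\epsilon^{-\lambda}$ clauses. For a
half-space we may take $T=k$ in both cases.

For (ii), take an admissible program with $m$ invented predicates and $N$
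clauses, and restrict it to the grid of Lemma~\ref{lem:zoom}. The lemma applies
since $k\ge2w+1\ge w+2$. Assign each clause to a set $I$ of $w$ indices that
contains those on which its threshold part depends.

We evaluate the lists in order. Once the earlier predicates are known, let
$g_I(z_I)$ be the position of the first clause assigned to $I$ whose body holds,
or $N+1$ if there is none. The firing clause has position $\min_I g_I$. A
minimizing $I$ is found with $\binom kw-1$ comparisons, and one further query on
$z_I$ reads the truth value or distinguishes the two actions. Therefore
\[
D_{w,k}(\lfloor\beta n\rfloor)\le\binom kw(m+1).
\]
The left side is $\Omega(D_{w,k}(n))$ by Lemma~\ref{lem:scale} and tends to
infinity by Proposition~\ref{prop:lower}. This proves (ii), and (iii) follows
from the two directions.
\end{proof}

\begin{theorem}[How many predicates must be invented]
\label{thm:rates}
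Under Assumption~\ref{asm:smooth}:
\begin{enumerate}
\item[(a)] $m_\lambda(\epsilon)=O(n^{1/(j+1)})$ for every integer $j\ge0$ and
every $\lambda>2^j$.
\end{enumerate}
Under Assumption~\ref{asm:oblique}:
\begin{enumerate}
\item[(b)] $m_\lambda(\epsilon)=\infty$ if $k\ge2$ and $\lambda<1$;
\item[(c)] $m_\lambda(\epsilon)=\Omega(n)$ if $k\ge3$ and $\lambda<2$;
\item[(d)] $m_\lambda(\epsilon)=\Omega(n^c)$, with $c>0$ absolute, if $k\ge5$
and $\lambda<3$;
\item[(e)] $m_\lambda(\epsilon)=\Omega(\log n)$ if $k\ge3$ and
$\lambda<\lceil k/2\rceil$.
\end{enumerate}
For a $k$-variable half-space:
\begin{enumerate}
\item[(f)] a flat list of $O(\epsilon^{-\lceil k/2\rceil})$ clauses has
disagreement at most $\epsilon$, so $m_\lambda(\epsilon)=0$ if
$\lambda>\lceil k/2\rceil$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Theorem~\ref{thm:staircase}(i) with $w=2^j$, followed by
Proposition~\ref{prop:upper}. For (b), apply Lemma~\ref{lem:zoom} with $w=0$.
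All threshold parts are then constant on the grid, hence so are all the
predicates and the action, although the action must take two values there.

Parts (c), (d) and (e) combine Theorem~\ref{thm:staircase}(ii) with
Proposition~\ref{prop:lower}. For (c) take $w=1$ and use $\rho_1(L)=1/L$. For
(d) take $w=2$ and use \eqref{eq:corners}. For (e) take $w=\lceil k/2\rceil-1$
and use the logarithmic bound.

For (f), the sign of a sum of $k$ integers is a single query of order
$\lceil k/2\rceil$. Apply Lemmas~\ref{lem:tables} and~\ref{lem:compile} with
$G=O(1/\epsilon)$.
\end{proof}

In particular, every teacher that satisfies both assumptions with $k\ge3$ has
$m_\lambda(\epsilon)=\Theta(\log(1/\epsilon))$ for $1<\lambda<2$. One layer
attains this order, and additional layers cannot improve it. Parts (e) and (f)
show that for a half-space, a fixed number of invented predicates leaves the
clause exponent exactly where it is without invention, however the predicates
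are chosen.

\section{Discussion and limitations}

The first limitation is the gap above $\lambda=2$.
Theorem~\ref{thm:staircase} identifies the answer for half-spaces as
$D_{w,k}(n)$, but we have not determined the growth of that quantity for
$w\ge2$. For a teacher satisfying both assumptions with $k\ge5$, and for
$2<\lambda<3$, our bounds read
\[
\Omega\Bigl(\log\frac1{\rho_2(2^{n+1}+1)}\Bigr)\le m_\lambda(\epsilon)\le O(\sqrt n).
\]
Behrend's construction gives corner-free sets of density
$\exp(-\Theta(\sqrt{\log L}))$. If that order is optimal, the two sides match.
Conversely, programs with $o(\sqrt n)$ predicates for even one such teacher
would yield corner-free sets of density $\exp(-o(\sqrt{\log L}))$. We also claim
no matching bounds at integer values of $\lambda$.

The second limitation is that the theorems measure fidelity. When $\mu$ is the
teacher's occupancy, the discount factor is $\gamma$, and rewards are bounded by
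$R_{\max}$, the performance-difference bound used by \citet{garrido2026} turns
disagreement $\epsilon$ into a return gap of at most
$2R_{\max}\epsilon/(1-\gamma)^2$. The upper bounds therefore carry over to
return. The lower bounds carry over in the process that redraws the state from
$\mu$ at each step and pays one unit for the teacher's action, where the gap is
the disagreement divided by $1-\gamma$. In other environments a student may earn
a high return without imitating the teacher.

The third limitation concerns the model and the constants. The results are
asymptotic for a fixed teacher, and the constants grow rapidly with the
dimension, so they do not predict short programs at the resolutions used in
present experiments. The upper bounds assume more smoothness than the
rectifiable boundary of \citet{garrido2026}. The lower bounds concern threshold
tests and do not cover built-in arithmetic or recursion. Finally, the predicates
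we construct record digits and carries. Requiring them to be meaningful to a
person leaves the lower bounds intact but may raise the number needed.

\section{Conclusion}

For piecewise smooth teachers with bounded visitation density, predicate
invention removes the dimension from the exponent of the clause count. When a
visited smooth part of the boundary is oblique in at least three features, a
clause exponent between $1$ and $2$ requires $\Theta(\log(1/\epsilon))$ invented
predicates. Larger exponents allow fractional powers of the logarithm, while
any exponent below half the number of oblique features still requires the
vocabulary to grow with the accuracy. Half-spaces exhibit this trade-off as a
staircase, whose steps are the local complexities of addition.

\begin{thebibliography}{99}

\bibitem[Alon and Shraibman(2020)]{alon2020}
N.~Alon and A.~Shraibman. Number on the forehead protocols yielding dense
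Ruzsa--Szemer\'edi graphs and hypergraphs. \emph{Acta Mathematica Hungarica},
161, 2020.

\bibitem[Bastani et~al.(2018)]{bastani2018}
O.~Bastani, Y.~Pu, and A.~Solar-Lezama. Verifiable reinforcement learning via
policy extraction. In \emph{NeurIPS}, 2018.

\bibitem[Behrend(1946)]{behrend1946}
F.~A. Behrend. On sets of integers which contain no three terms in arithmetical
progression. \emph{Proceedings of the National Academy of Sciences}, 32, 1946.

\bibitem[Bressan et~al.(2024)]{bressan2024}
M.~Bressan, N.~Cesa-Bianchi, E.~Esposito, Y.~Mansour, S.~Moran, and
M.~Thiessen. A theory of interpretable approximations. arXiv:2406.10529, 2024.

\bibitem[Chandra et~al.(1983)]{chandra1983}
A.~K. Chandra, M.~L. Furst, and R.~J. Lipton. Multi-party protocols. In
\emph{STOC}, 1983.

\bibitem[Coppens et~al.(2021)]{coppens2021}
Y.~Coppens, D.~Steckelmacher, C.~M. Jonker, and A.~Now\'e. Synthesising
reinforcement learning policies through set-valued inductive rule learning. In
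\emph{Trustworthy AI: Integrating Learning, Optimization and Reasoning}, 2021.

\bibitem[Durcik et~al.(2019)]{durcik2019}
P.~Durcik, V.~Kova\v{c}, and C.~Thiele. Power-type cancellation for the simplex
Hilbert transform. \emph{Journal d'Analyse Math\'ematique}, 139, 2019.

\bibitem[Garrido-Merch\'an(2026)]{garrido2026}
E.~C. Garrido-Merch\'an. From black box to executable logic: Explainable
reinforcement learning through Prolog expert systems. arXiv:2607.15459, 2026.

\bibitem[Gowers and Janzer(2021)]{gowers2021}
W.~T. Gowers and B.~Janzer. Generalizations of the Ruzsa--Szemer\'edi and
rainbow Tur\'an problems for cliques. \emph{Combinatorics, Probability and
Computing}, 30, 2021.

\bibitem[Hambardzumyan et~al.(2024)]{hambardzumyan2024}
L.~Hambardzumyan, T.~Pitassi, S.~Sherif, M.~Shirley, and A.~Shraibman. An
improved protocol for ExactlyN with more than 3 players. In \emph{ITCS}, 2024.

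\bibitem[Jaber et~al.(2025)]{jaber2025}
M.~Jaber, Y.~P. Liu, S.~Lovett, A.~Ostuni, and M.~Sawhney. Quasipolynomial
bounds for the corners theorem. In \emph{FOCS}, 2025. arXiv:2504.07006.

\bibitem[Koh et~al.(2020)]{koh2020}
P.~W. Koh, T.~Nguyen, Y.~S. Tang, S.~Mussmann, E.~Pierson, B.~Kim, and
P.~Liang. Concept bottleneck models. In \emph{ICML}, 2020.

\bibitem[Kraj\'{\i}\v{c}ek(1998)]{krajicek1998}
J.~Kraj\'{\i}\v{c}ek. Interpolation by a game. \emph{Mathematical Logic
Quarterly}, 44, 1998.

\bibitem[Linial and Shraibman(2021)]{linial2021}
N.~Linial and A.~Shraibman. An improved protocol for the Exactly-N problem. In
\emph{CCC}, 2021.

\bibitem[Muggleton and Buntine(1988)]{muggleton1988}
S.~Muggleton and W.~Buntine. Machine invention of first-order predicates by
inverting resolution. In \emph{ICML}, 1988.

\bibitem[Nisan(1993)]{nisan1993}
N.~Nisan. The communication complexity of threshold gates. In
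\emph{Combinatorics, Paul Erd\H{o}s is Eighty}, volume~1, 1993.

\bibitem[Rankin(1961)]{rankin1961}
R.~A. Rankin. Sets of integers containing not more than a given number of terms
in arithmetical progression. \emph{Proceedings of the Royal Society of
Edinburgh A}, 65, 1961.

\bibitem[Rivest(1987)]{rivest1987}
R.~L. Rivest. Learning decision lists. \emph{Machine Learning}, 2, 1987.

\bibitem[Sha et~al.(2024)]{sha2024}
J.~Sha, H.~Shindo, Q.~Delfosse, K.~Kersting, and D.~S. Dhami. EXPIL:
Explanatory predicate invention for learning in games. arXiv preprint, 2024.

\bibitem[Smolyak(1963)]{smolyak1963}
S.~A. Smolyak. Quadrature and interpolation formulas for tensor products of
certain classes of functions. \emph{Doklady Akademii Nauk SSSR}, 148, 1963.

\bibitem[Srinivasan and Yehudayoff(2023)]{srinivasan2023}
S.~Srinivasan and A.~Yehudayoff. The discrepancy of greater-than. arXiv
preprint, 2023.

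\bibitem[Stahl(1995)]{stahl1995}
I.~Stahl. The appropriateness of predicate invention as bias shift operation in
ILP. \emph{Machine Learning}, 20, 1995.

\bibitem[Tan et~al.(2022)]{tan2022}
Y.~S. Tan, A.~Agarwal, and B.~Yu. A cautionary tale on fitting decision trees to
data from additive models: Generalization lower bounds. In \emph{AISTATS}, 2022.

\bibitem[Viola(2015)]{viola2015}
E.~Viola. The communication complexity of addition. \emph{Combinatorica}, 35,
2015.

\end{thebibliography}

\end{document}
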